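\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\osc}{osc}
\newcommand{\bV}{\mathbb V}\newcommand{\bH}{\mathbb H}\newcommand{\bP}{\mathbb P}
\newcommand{\sF}{\mathscr F}\newcommand{\cH}{\mathcal H}\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}\newcommand{\fd}{\mathfrak d}\newcommand{\eps}{\varepsilon}
\newcommand{\oT}{\overline{\mathsf T}}\newcommand{\uT}{\underline{\mathsf T}}
\newcommand{\oU}{\overline U}\newcommand{\uU}{\underline U}
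\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Controlled locally monotone evolution systems with random coefficients and comparison for stochastic path-dependent Hamilton--Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first-order stochastic path-dependent Hamilton--Jacobi (SPHJ) equations on a Gelfand triple. The Hamiltonian may be nonconvex and is only measurable in $(\omega,t)$, the filtration need only satisfy the usual conditions, and the embedding need not be compact. The slopes of the Hamiltonian are assumed to be bounded by a compactly parametrized family of random, coercive, locally strongly monotone operators, so a control may enter a nonlinear principal part. For bounded data that are uniformly continuous on bounded sets, and under a one-sided structure condition, we prove existence, comparison and uniqueness of viscosity solutions. We also identify the values of the associated control problems and zero-sum games. In the linear Brownian setting of Qiu and Yang [ESAIM COCV 30 (2024), 12], and for their own notion of viscosity solution, we obtain comparison and uniqueness under their basic assumption alone.
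\end{abstract}

\section{Introduction}

Our aim is a well-posedness theory for first-order SPHJ equations whose state evolves in an infinite-dimensional space. The starting point is the uniqueness theorem of Qiu and Yang \cite[Theorem 4.3]{QY}. We remove its additional hypotheses, and we treat nonlinear controlled operators, nonconvex Hamiltonians and general filtrations.

Fix $T>0$ and a probability space with a filtration $(\sF_t)_{t\le T}$ satisfying the usual conditions. Let $\bV\subset\bH\subset\bV^*$ be a Gelfand triple: $\bV$ is a separable reflexive Banach space, embedded continuously and densely in a Hilbert space $\bH$. Put $\Lambda=C([0,T];\bH)$. The model problem is
\begin{equation}\label{control}
\min_\theta E\Big[\int_0^Tf(t,X,\theta(t))\,dt+G(X)\Big],\qquad X'(t)=b(t,X,\theta(t)),
\end{equation}
where the progressive control $\theta$ takes values in a compact set $\Theta$. All coefficients depend on $\omega$ and on the history of $X$. The drift $b$ is $\bV^*$-valued and includes the unbounded operator. Dynamic programming leads to
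\begin{equation}\label{SPHJ}
-\fd_tu(t,x)-\cH(t,x,\nabla u(t,x))=0\quad\text{on }[0,T)\times\Lambda,\qquad u(T,\cdot)=G,
\end{equation}
with $\cH(t,x,p)=\min_{\theta}\{\la b(t,x,\theta),p\ra+f(t,x,\theta)\}$. Here $\nabla u$ is the vertical derivative and $\fd_tu$ is the drift of $u$ along a stopped path. Formally, $-du=\cH\,dt-dM$ with an unknown martingale field $M$. We shall consider \eqref{SPHJ} for Hamiltonians that need not have this form.

\begin{exam}
Let $\mathcal O\subset\mathbb R^d$ be open and $q\ge2$, with $\mathcal O$ bounded if $q>2$. Take $\bV=W^{1,q}_0(\mathcal O)$, $\bH=L^2(\mathcal O)$ and
\[
d\tilde X=\big[\operatorname{div}\big(\alpha(t,\cdot,\theta(t))|\nabla\tilde X|^{q-2}\nabla\tilde X\big)+\beta(t,\tilde X,\theta(t))\big]dt+d\zeta .
\]
The random conductivity $\alpha$ lies between two positive constants. The term $\beta$ is bounded in $\bH$ and Lipschitz in the supremum norm of the history. Both are progressive and continuous in $\theta$. The noise $\zeta$ is any adapted c\`adl\`ag $\bV$-valued process, for example a L\'evy process or a fractional Brownian motion. The equation for $X=\tilde X-\zeta$ satisfies assumption (B) below with $\eta=C(1+\|\zeta\|_\bV^q)$. By Ladyzhenskaya's inequality, the same holds for the two-dimensional Navier--Stokes system on a bounded domain with such $\beta$ and $\zeta$, now with $q=2$ and $\eta=C(1+\|\zeta\|_\bV^4)$.
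\end{exam}

Qiu and Yang \cite{QY} consider a Brownian filtration, a compact embedding and $b=Ax(t)+\beta$, where $A$ is a fixed linear coercive operator. For uniqueness they supplement their basic assumption $(\cA1)$ by a condition $(\cA2)$ with three parts:
\begin{itemize}
\item $A$ commutes with the Galerkin projections;
\item the coefficients are Lipschitz for the supremum norm of $\bV^*$ rather than that of $\bH$;
\item the coefficients are continuous in time.
\end{itemize}
The first part forces $A$ to be diagonal in an orthonormal basis, which excludes convection--diffusion operators. We prove the following.
\begin{itemize}
\item Under assumptions (B) and (C) of Section 2, equation \eqref{SPHJ} has exactly one viscosity solution, and every subsolution lies below every supersolution (Theorems \ref{exist} and \ref{main}).
\item For bounded costs, uniformly continuous on bounded sets, this solution is the value of \eqref{control}. The upper and lower values of the corresponding game solve the two Isaacs equations (Theorem \ref{game}).
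\item In the setting of \cite{QY}, with the definition and the test functions of that paper, comparison and uniqueness hold under $(\cA1)$ alone (Theorem \ref{QYthm}).
\end{itemize}

Stochastic Hamilton--Jacobi--Bellman equations go back to Peng \cite{Pe}. In finite dimensions their viscosity theory was developed in \cite{Q18,QZ}, with path dependence in \cite{Q22}, with jumps in \cite{LM}, and with random, controlled, degenerate diffusion in \cite{Q26}. For deterministic path-dependent equations see \cite{Lu,GLP,BaK,Go} in finite dimensions and \cite{TZ} for the semigroup setting. On a Gelfand triple the closest deterministic works are those of Bayraktar and Keller \cite{BK} and Bayraktar, Gomoyunov and Keller \cite{BGK}; see also \cite{JK} for locally monotone operators in the sense of \cite{LR}. In \cite{BK,BGK} the embedding is compact, the operator is not controlled, and the rest of the Hamiltonian is Lipschitz in the $\bH$-norm of the gradient. On the other hand, those papers allow merely monotone operators and unbounded data, which we do not. Nor do we treat second-order equations. For random coefficients in infinite dimensions we know of no result that goes beyond \cite{QY}.

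There are three obstacles. First, the Markovian approximations of \cite{QY} use the Brownian structure and $(\cA2)$. We replace them by a discrete game, played on random paths, in which one side announces a gradient and the other answers with a characteristic. This adapts the minimax method of Krasovskii and Subbotin \cite{Su} and Friedman's upper and lower values \cite{Fr}. Functionals of random paths are also used in \cite{ZTZ}.

Second, the viscosity property produces characteristics that anticipate the future. We make them anticipate by only a short time and then apply a delay, as in Tonelli's approximation. The error is small because the set of characteristics is compact for each $\omega$.

Third, when the control acts on the principal part, the doubling argument needs to approximate gradients in $L^q(0,T;\bV)$. The same delay achieves this, since our characteristics are compact in that space too. The penalty is a variant of Zhou's functional \cite{Zh}, whose use for minimax solutions is due to \cite{GLP,BGK}.

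Section 2 contains the assumptions and the definition of viscosity solution. The solution is constructed in Section 3. Section 4 proves comparison, identifies the values and returns to the setting of \cite{QY}. The state equation is treated in the Appendix.

\section{Preliminaries and the notion of viscosity solution}
\subsection{Preliminaries}

The norms of $\bH,\bV,\bV^*$ are $|\cdot|,\|\cdot\|,\|\cdot\|_*$. Fix $q\ge2$ and put $q'=q/(q-1)$. For $x\in\Lambda$ write $x_t=x(\cdot\wedge t)$ and $|x|_t=\max_{s\le t}|x(s)|$. Let $Q$ be a countable dense subset of $\Lambda$. For a stopping time $\tau\le T$, $E_\tau$ is conditional expectation given $\sF_\tau$, and $\cX_\tau$ is the set of $\sF_\tau$-measurable $\Lambda$-valued variables. A \emph{random field} is a map on $\Omega\times[0,T]\times\Lambda$ that is measurable for the product of the progressive and Borel $\sigma$-fields and depends on $x$ only through $x_t$.

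Let $\Theta$ be a nonempty compact metric space. The coefficients $b(\omega,t,x,v,\theta)\in\bV^*$ and $\cH(\omega,t,x,v,p)\in\mathbb R$ are progressive in $(\omega,t)$ and jointly continuous in $x\in\Lambda$, $v,p\in\bV$ and $\theta\in\Theta$. We always evaluate them at $(x_t,x(t))$ and write $b(t,x,\theta)$ and $\cH(t,x,p)$, with the value zero if $x(t)\notin\bV$. Put $B(t,x)=\max_\theta\|b(t,x,\theta)\|_*$.

We are given constants $c,L,C_R>0$, nondecreasing functions $m_R$ with $m_R(0)=m_R(0+)=0$, and a progressive process $\eta\ge1$ with $\int_0^T\eta\,dt<\infty$ a.s. The following conditions are required for a.e.\ $(\omega,t)$, all $R>0$, $\theta\in\Theta$, $p,p'\in\bV$, and all $x,y\in\Lambda$ with $x(t),y(t)\in\bV$ and $|x|_t,|y|_t\le R$. We abbreviate
\[
z=x(t)-y(t),\qquad \Gamma=\Gamma(t,x,y)=\eta(t)+\|x(t)\|^q+\|y(t)\|^q .
\]
\begin{itemize}
\item[(B1)] $2\la b(t,x,\theta),x(t)\ra\le\eta(t)(1+|x|_t^2)-c\|x(t)\|^q$.
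\item[(B2)] $B(t,x)^{q'}\le C_R(\eta(t)+\|x(t)\|^q)$.
\item[(B3)] $2\la b(t,x,\theta)-b(t,y,\theta),z\ra\le C_R\Gamma|x-y|_t^2-c\|z\|^q$.
\item[(C1)] $|\cH(t,x,0)|\le L$. Moreover $G$ is $\sF_T\otimes\mathcal B(\Lambda)$-measurable, and a.s.\ $|G|\le L$ and $|G(x')-G(y')|\le m_R(|x'-y'|_T)$ for all $x',y'\in\Lambda$ of norm at most $R$.
\item[(C2)] $\cH(t,x,p)-\cH(t,x,p')\le\max_\theta\la b(t,x,\theta),p-p'\ra$.
\item[(C3)] $\cH(t,x,\lambda z)-\cH(t,y,\lambda z)\le\Gamma\,\big(C_R\lambda|x-y|_t^2+m_R(1/\lambda)\big)$ for all $\lambda\ge1$.
\end{itemize}
We refer to the two groups as (B) and (C). They are in force from now on. They are preserved when $(\cH,G)$ is replaced by $(-\cH(t,x,-p),-G)$, and the passage from $u$ to $-u$ then exchanges sub- and supersolutions. We shall therefore argue only for subsolutions.

An \emph{input} is a relaxed control, that is, a measurable map $a$ from $[0,T]$ to the probability measures on $\Theta$. We write $g(a(t))$ for $\int g\,da(t)$ and identify points of $\Theta$ with Dirac masses. The set $\cA$ of inputs is compact and metrizable for the weak$^*$ topology of $L^1(0,T;C(\Theta))^*$; see \cite[Chapter IV]{Wa}. A random input is \emph{adapted} if its restriction to $[0,s]$ is $\sF_s$-measurable for every $s$.

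Fix $\theta_0\in\Theta$. Define the \emph{delay} by $S_ha(r)=a(r-h)$ for $r\ge h$ and $S_ha(r)=\theta_0$ for $r<h$. Translations are continuous in $L^1(0,T;C(\Theta))$, so $S_ha\to a$ uniformly on $\cA$. Hence every continuous map $\Phi$ from $\cA$ to a normed space satisfies
\begin{equation}\label{osc}
\osc_h\Phi:=\sup_{a\in\cA}\|\Phi(S_ha)-\Phi(a)\|\longrightarrow0\qquad(h\downarrow0).
\end{equation}
The same holds on $\cA^2$, with both inputs delayed.

\begin{lem}\label{state}
For every $\omega$ outside a null set and every $(t,x,a)\in[0,T]\times\Lambda\times\cA$, there is a unique $X=X^{t,x,a}\in\Lambda\cap L^q(t,T;\bV)$ with
\[
X_t=x_t,\qquad X(s)=x(t)+\int_t^sb(r,X,a(r))\,dr\quad(s\ge t).
\]
\begin{itemize}
\item[(i)] There are deterministic constants $K_R\ge R$ such that $|x|_t\le R$ and $\int_t^s\eta\,dr\le R$ imply $|X|_s+\int_t^s(\|X(r)\|^q+B(r,X)^{q'})\,dr\le K_R$.
\item[(ii)] The map $a\mapsto X$ is continuous into $\Lambda\cap L^q(t,T;\bV)$, and $a\mapsto b(\cdot,X,\cdot)$ is continuous into $L^{q'}(t,T;C(\Theta;\bV^*))$.
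\item[(iii)] For each $x$, $\sup_{t,a}|X^{t,x,a}-x|_{(t+h)\wedge T}\to0$ as $h\downarrow0$.
\item[(iv)] For $s\ge t$, $X_s$ depends only on $x_t$ and $a|_{[t,s]}$, and $X^{s,X,a}=X$. If $\xi\in\cX_\tau$ and $a$ is adapted, then $X_s^{\tau,\xi,a}$ is $\sF_s$-measurable on $\{\tau\le s\}$.
\end{itemize}
\end{lem}

The proof is in the Appendix. We call these paths \emph{characteristics}, and write $X^a$ when the starting point is understood. For localization we use
\[
\sigma_j=\inf\Big\{r:\int_0^r\eta\,dr'\ge j\Big\}\wedge T,\qquad\text{which satisfies }\bP(\sigma_j<T)\to0 .
\]

\subsection{Viscosity solutions}

Let $\cS$ be the class of real random fields $u$ such that:
\begin{itemize}
\item[(a)] a.s., $t\mapsto u(t,\cdot)$ is c\`adl\`ag in $C(\Lambda)$, for uniform convergence on compact sets;
\item[(b)] $E\sup_{t,x}|u(t,x)|<\infty$;
\item[(c)] $Eu(\tau_n,x)\to Eu(\tau,x)$ for every $x\in\Lambda$ and all stopping times $\tau_n\uparrow\tau$.
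\end{itemize}
Every continuous field satisfying (b) belongs to $\cS$. Condition (c) allows the jumps that martingales have in a general filtration.

\begin{defn}
Let $\tau\le\hat\tau$ be stopping times, $\xi\in\cX_\tau$ and $X^a=X^{\tau,\xi,a}$. A \emph{test field} on $(\tau,\hat\tau,\xi)$ is a triple $(\phi,\fd_t\phi,\nabla\phi)$ of random fields, the first two real and the last bounded in $\bV$, such that:
\begin{itemize}
\item[(i)] for $s\in[\tau,\hat\tau]$, $\phi(s,X^a)$ is continuous in $a$ and is dominated, for all $(s,a)$, by one integrable variable;
\item[(ii)] a.s., $a\mapsto(\fd_t\phi,\nabla\phi)(\cdot,X^a)$ is continuous into $L^1(\tau,\hat\tau)\times L^q(\tau,\hat\tau;\bV)$;
\item[(iii)] for every adapted $a$, the following process is a local martingale on $[\tau,\hat\tau]$:
\[
\phi(s,X^a)-\int_\tau^s\big(\fd_t\phi(r,X^a)+\la b(r,X^a,a(r)),\nabla\phi(r,X^a)\ra\big)dr .
\]
\end{itemize}
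It \emph{touches $u$ from above} if $(\phi-u)(\tau,\xi)=0$ and, for all stopping times $\sigma\in[\tau,\hat\tau]$,
\begin{equation}\label{touch}
E_\tau\Big[\min_{a\in\cA}(\phi-u)(\sigma,X^a)\Big]\ge0 .
\end{equation}
\end{defn}

Put $\cE\phi(s,x)=-\fd_t\phi(s,x)-\cH(s,x,\nabla\phi(s,x))$.

\begin{defn}\label{visc}
A field $u\in\cS$ is a \emph{viscosity subsolution} of \eqref{SPHJ} if $u(T,\cdot)\le G$ a.s.\ and every test field that touches $u$ from above satisfies
\begin{equation}\label{sub}
\lim_{\delta\downarrow0}\ \inf_{a\in\cA}\ \essinf_{\tau<s<\tau+\delta}\cE\phi(s,X^a)\le0\qquad\text{a.s. on }\{\tau<\hat\tau\}.
\end{equation}
For \emph{supersolutions}, reverse the inequalities and replace minima and infima by maxima and suprema. A \emph{viscosity solution} is both.
\end{defn}

The contact condition and the essential limit follow \cite{QY}. Defining derivatives through the chain rule follows \cite{ETZ,BK}. As in \cite{BGK}, a test field may contain a time integral of the nonlinear operator. The narrower test class of \cite{QY} is treated in Section \ref{secQY}.

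\section{Existence of a viscosity solution}
\subsection{Auxiliary results}

Set $\ell(r,x,\theta,p)=\cH(r,x,p)-\la b(r,x,\theta),p\ra$. By (C1) and (C2),
\begin{equation}\label{ell}
|\ell(r,x,\theta,0)|\le L,\qquad|\ell(r,x,\theta,p)-\ell(r,x,\theta,p')|\le2B(r,x)\|p-p'\| .
\end{equation}
Fix a starting point $(t,\xi)$. By \eqref{ell}, Lemma \ref{state}(ii) and Vitali's theorem, the map $(a,p)\mapsto\ell(\cdot,X^a,\cdot,p(\cdot))$ is continuous from $\cA\times L^q(t,T;\bV)$ to $L^1(t,T;C(\Theta))$. Write
\[
I_{r,s}(a,p)=\int_r^s\ell(r',X^a,a(r'),p(r'))\,dr',\qquad N(t,\xi,p)=\sup_{a\in\cA}\int_t^TB(r,X^a)\|p(r)\|\,dr .
\]
For $\xi\in\cX_t$, let $\cP(t,\xi)$ be the set of progressive processes $p$ with paths in $L^q(t,T;\bV)$ for which $N(t,\xi,p)$ is bounded by a finite $\sF_t$-measurable variable. We call them \emph{costates}. For such $p$ the conditional expectation $E_tI_{t,s}(a,p)$ is well defined. By the flow property, $\cP(t,\xi)\subset\cP(s,X^a_s)$ for adapted $a$.

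A \emph{local functional at time $s$} assigns an $\sF_s$-measurable variable $w(\xi)$ to each $\xi\in\cX_s$, in such a way that all $w(\xi)$ are dominated by one integrable variable and $w(\xi)=w(\xi')$ a.s.\ on $\{\xi_s=\xi'_s\}$. For $t<s$, with $a$ ranging over adapted inputs, define
\begin{align*}
\oT^p_{t,s}w(\xi)&=\esssup_aE_t\big[w(X^a_s)+I_{t,s}(a,p)\big],&\oT_{t,s}w(\xi)&=\essinf_{p\in\cP(t,\xi)}\oT^p_{t,s}w(\xi),\\
\uT^p_{t,s}w(\xi)&=\essinf_aE_t\big[w(X^a_s)+I_{t,s}(a,p)\big],&\uT_{t,s}w(\xi)&=\esssup_{p\in\cP(t,\xi)}\uT^p_{t,s}w(\xi).
\end{align*}
Inputs and costates can be pasted along countable $\sF_t$-partitions. So each of these essential extrema is attained within $\eps$, a.s., by a single input or costate. For the same reason the four expressions are local in $\xi$.

\begin{lem}\label{ops}
We have $\uT^0_{t,s}\le\uT_{t,s}\le\oT_{t,s}\le\oT^0_{t,s}$. Thus $\uT_{t,s}$ and $\oT_{t,s}$ are monotone maps between local functionals. For $t<r<s$,
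\[
\oT_{t,r}\oT_{r,s}\le\oT_{t,s},\qquad\uT_{t,r}\uT_{r,s}\ge\uT_{t,s}.
\]
\end{lem}

\begin{proof}
Let $p,p'\in\cP(t,\xi)$ and put $g(r,a,\theta)=\ell(r,X^a,\theta,p'(r))-\ell(r,X^a,\theta,p(r))$. We regard $g$ as a continuous map from $\cA$ to $L^1(t,s;C(\Theta))$. By (C2), $\min_\theta g(r,a,\theta)\le0$.

Let $\theta(r)=\theta_0$ outside $[t,s]$. For $r\in[t,s]$, let $\theta(r)$ minimize $g(r,S_h\theta,\cdot)$, using a fixed Borel selector of minimizers on $C(\Theta)$. Because of the delay, this rule is explicit on consecutive intervals of length $h$, and it defines an adapted input. We obtain
\[
I_{t,s}(\theta,p')-I_{t,s}(\theta,p)=\int_t^sg(r,\theta,\theta(r))\,dr\le\osc_hg .
\]
Hence $\uT^{p'}_{t,s}w\le\oT^p_{t,s}w+E_t\osc_hg$. The last term tends to zero by \eqref{osc} and conditional dominated convergence. This proves the middle inequality. The outer ones hold because $0\in\cP(t,\xi)$.

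Next let $p\in\cP(t,\xi)$ and let $a$ be adapted. Since $p\in\cP(r,X^a_r)$, we can change $a$ after $r$ so that $\oT_{r,s}w(X^a_r)\le E_r[w(X^a_s)+I_{r,s}(a,p)]+\eps$. Thus $\oT^p_{t,r}\oT_{r,s}w\le\oT^p_{t,s}w$. Take the essential infimum over $p$. The last assertion is symmetric.
\end{proof}

Fix an increasing sequence of finite partitions $\pi_n$ of $[0,T]$ with meshes $h_n\downarrow0$, and put $D=\bigcup_n\pi_n$. For consecutive points $t_i,t_{i+1}$ of $\pi_n$ define
\[
\oU^n(T)=\uU^n(T)=G,\qquad\oU^n(t_i)=\oT_{t_i,t_{i+1}}\oU^n(t_{i+1}),\qquad\uU^n(t_i)=\uT_{t_i,t_{i+1}}\uU^n(t_{i+1}).
\]
By Lemma \ref{ops} these functionals are bounded by $L':=L(1+T)$, and on $\pi_n$ we have $\uU^n\le\uU^{n+1}\le\oU^{n+1}\le\oU^n$. Denote their limits on $D$ by $\uU\le\oU$. For $t<s$ in $\pi_n$ the same lemma gives
\[
\uU^n(t)\le\oT_{t,s}\uU^n(s)\le\oT_{t,s}\uU(s),\qquad\oU^n(t)\ge\uT_{t,s}\oU^n(s)\ge\uT_{t,s}\oU(s).
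\]
Consequently,
\begin{equation}\label{perron}
\uU(t)\le\oT_{t,s}\uU(s),\qquad\oU(t)\ge\uT_{t,s}\oU(s)\qquad(t<s\text{ in }D).
\end{equation}
The next estimate closes the gap between the two limits.

\begin{prop}\label{couple}
For all $R,\eps>0$ there are a constant $C$ and a bounded random variable $\rho\ge0$ with $E\rho\le\eps$ such that, for all $t\in D$ and $\xi,\xi'\in\cX_t$,
\[
\oU(t,\xi)-\uU(t,\xi')\le C|\xi-\xi'|_t^2+E_t\rho\qquad\text{a.s. on }\{|\xi|_t\vee|\xi'|_t\le R\}.
\]
In particular, $\oU=\uU=:U$.
\end{prop}

\begin{proof}
By locality we may assume $|\xi|_t\vee|\xi'|_t\le R$. Take $j\ge R$ and $\lambda\ge1$, and set $\sigma=\sigma_j$, $K=K_j$, $K'=j+2K$ and $\kappa=6C_K$.

\textbf{Step 1. A pathwise inequality.} For $a,a'\in\cA$ put $X=X^{t,\xi,a}$, $Y=X^{t,\xi',a'}$, $z=X-Y$ and $\Gamma(r)=\Gamma(r,X,Y)$. Let $I'$ denote the integral $I$ along $Y$. On $[t,\sigma]$ both paths are bounded by $K$, and the integral of $\Gamma$ is at most $K'$. On this interval define
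\[
\mathsf m=|z(r)|^2,\qquad\mathsf M=\max\{|z|_r^2,\lambda^{-2}\},\qquad\Upsilon=\mathsf M+\mathsf m+\mathsf m^2/\mathsf M .
\]
Then $\mathsf M\le\Upsilon\le3\mathsf M$, and all three functions are absolutely continuous. The function $\mathsf M$ is locally constant on $\{\mathsf m<\mathsf M\}$, while $\partial\Upsilon/\partial\mathsf M=0$ on $\{\mathsf m=\mathsf M\}$. Therefore $\Upsilon'=(1+2\mathsf m/\mathsf M)\mathsf m'$ a.e. Put
\[
\mathsf e(r)=\exp\Big(\kappa K'-\kappa\int_t^r\Gamma\Big)\ge1,\qquad\nu=\lambda\mathsf e\Upsilon,\qquad\mu=2\lambda\mathsf e\,(1+2\mathsf m/\mathsf M).
\]
Let $P=P(a,a')$ equal $\mu z$ on $[t,\sigma)$ and $0$ elsewhere. We have $\mu\ge\lambda$, $\mu\mathsf M\le6\nu$ and
\[
\nu'=\la b(r,X,a)-b(r,Y,a'),P\ra-\kappa\Gamma\nu .
\]
By (C3), with $\mu$ in place of $\lambda$, it follows that a.e.\ on $[t,\sigma)$
\[
\ell(r,X,a,P)-\ell(r,Y,a',P)\le-\nu'+\Gamma\,m_K(1/\lambda).
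\]
After $\sigma$ the left side is at most $2L$. Also $\nu(t)\le3\lambda e^{\kappa K'}(|\xi-\xi'|_t^2+\lambda^{-2})$, and $\nu(T)\ge\lambda|z|_T^2$ on $\{\sigma=T\}$. Integration gives
\begin{equation}\label{path}
G(X)-G(Y)+I_{t,T}(a,P)-I'_{t,T}(a',P)\le C|\xi-\xi'|_t^2+\rho,
\end{equation}
where $C=3\lambda e^{\kappa K'}$ and
\[
\rho=\frac{3e^{\kappa K'}}{\lambda}+K'm_K(1/\lambda)+\sup_{0\le d\le2K}\big(m_K(d)-\lambda d^2\big)+2L'\,1_{\{\sigma<T\}} .
\]
Choose first $j$ and then $\lambda$ so large that $E\rho\le\eps$.

\textbf{Step 2. Delayed feedback.} By Lemma \ref{state}, $P:\cA^2\to L^q(t,T;\bV)$ is nonanticipative, continuous and bounded by a deterministic constant. Thus $\osc_hP$ is bounded and tends to zero a.s.

Let $t\in\pi_n$ and $h=h_n$. We construct adapted inputs $a,a'$, equal to $\theta_0$ before $t$, together with $p=P(S_ha,S_ha')$. Suppose the inputs are known up to $t_i$. Then $p$ is known and progressive on $(t_i,t_{i+1})$. It vanishes after $\sigma$ and is bounded in $L^q$. So by Lemma \ref{state}(i), its extension by zero belongs to both $\cP(t_i,X_{t_i})$ and $\cP(t_i,Y_{t_i})$. We can therefore choose $a,a'$ on $[t_i,t_{i+1})$ with
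\begin{align*}
\oU^n(t_i,X_{t_i})&\le E_{t_i}\big[\oU^n(t_{i+1},X_{t_{i+1}})+I_{t_i,t_{i+1}}(a,p)\big]+h(t_{i+1}-t_i),\\
\uU^n(t_i,Y_{t_i})&\ge E_{t_i}\big[\uU^n(t_{i+1},Y_{t_{i+1}})+I'_{t_i,t_{i+1}}(a',p)\big]-h(t_{i+1}-t_i).
\end{align*}
Subtract, take $E_t$ and sum over $i$. By \eqref{ell} and H\"older's inequality, replacing $p$ by $P(a,a')$ costs at most $4K^{1/q'}\osc_hP$. Hence \eqref{path} gives
\[
\oU^n(t,\xi)-\uU^n(t,\xi')\le C|\xi-\xi'|_t^2+E_t\rho+4K^{1/q'}E_t\osc_hP+2hT .
\]
Let $n\to\infty$. For the last assertion take $\xi=\xi'$, let $\eps\downarrow0$, and then let $R\to\infty$.
\end{proof}

\begin{prop}\label{version}
There is $u\in\cS$ with $|u|\le L'$ such that $u(t,\xi)=U(t,\xi)$ a.s.\ for all $t\in D$ and $\xi\in\cX_t$. If all martingales of the filtration are continuous, then $u$ is continuous.
\end{prop}

\begin{proof}
For integers $R,j\ge1$ apply Proposition \ref{couple} with $\eps=4^{-j}$, and call the resulting objects $C_{R,j}$ and $\rho_{R,j}$. By Doob's inequality and the Borel--Cantelli lemma, $\rho^*_{R,j}:=\sup_{t\in D}E_t\rho_{R,j}\to0$ a.s.\ as $j\to\infty$. Thus
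\[
\varpi_R(d)=2L'\wedge\inf_j\big(C_{R,j}d^2+\rho^*_{R,j}\big)
\]
is a.s.\ nondecreasing and right-continuous, with $\varpi_R(0)=0$. For $t\in D$ we have
\begin{equation}\label{modulus}
|U(t,\xi)-U(t,\xi')|\le\varpi_R(|\xi-\xi'|_t)\quad\text{a.s. on }\{|\xi|_t\vee|\xi'|_t\le R\}.
\end{equation}

Fix $x\in Q$ and $R\ge|x|_T+1$. Put
\[
d_n=\sup_{t\in D,\,a}|X^{t,x,a}-x|_{(t+2h_n)\wedge T},\qquad\delta_n=2Lh_n+\varpi_R(d_n)+2L'1_{\{d_n>1\}}.
\]
By Lemma \ref{state}(iii), $\delta_n\downarrow0$ a.s. Doob's inequality then gives $\delta_n^*:=\sup_{t\in D}E_t\delta_n\downarrow0$ a.s. Using \eqref{perron} with the costate $0$, and \eqref{modulus}, we get
\[
|U(t,x)-E_tU(s,x)|\le\delta_n^*\qquad(t,s\in D,\ t\le s\le t+2h_n).
\]
For $t\in[t_i,t_{i+1}]$, with $t_{i+2}=T$ on the last interval of $\pi_n$, set
\[
u^n(t)=\frac{t_{i+1}-t}{t_{i+1}-t_i}\,E_tU(t_{i+1},x)+\frac{t-t_i}{t_{i+1}-t_i}\,E_tU(t_{i+2},x).
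\]
This is a finite sum of bounded c\`adl\`ag martingales multiplied by continuous deterministic functions. By optional sampling it satisfies (c). Moreover $|u^n(t)-U(t,x)|\le\delta_n^*$ for $t\in D$. So $u^n$ converges uniformly, a.s., to a c\`adl\`ag process $u(\cdot,x)$ that satisfies (c) and equals $U(\cdot,x)$ on $D$. The limit is continuous if the martingales are.

By \eqref{modulus} and right-continuity, a.s., $|u(t,x)-u(t,y)|\le\varpi_R(|x-y|_t)$ for all $t$, all $R$ and all $x,y\in Q$ of norm at most $R$. Hence $u$ extends to a random field on $\Lambda$, equicontinuous in $x$, which belongs to $\cS$. Locality gives $u(t,\xi)=U(t,\xi)$ for $Q$-valued $\xi$. The general case follows from \eqref{modulus}.
\end{proof}

\subsection{Existence}

\begin{thm}\label{exist}
Under \textup{(B)} and \textup{(C)}, the field $u$ of Proposition \ref{version} is a viscosity solution of \eqref{SPHJ}.
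\end{thm}

\begin{proof}
Clearly $u(T,\cdot)=G$. Let $\phi$ touch $u$ from above on $(\tau,\hat\tau,\xi)$. Suppose that the limit in \eqref{sub} exceeds some $\eps>0$ on a non-null subset of $\{\tau<\hat\tau\}$. On $[\tau,\hat\tau]$ consider the adapted processes
\[
N_1(s)=\sup_a\int_\tau^s\big(\eps-\cE\phi(r,X^a)\big)^+dr,\qquad N_2(s)=\sup_a\int_\tau^s(|\fd_t\phi|+B)(r,X^a)\,dr .
\]
They are continuous, because the integrands range over compact subsets of $L^1$. Let $\sigma=\hat\tau\wedge\inf\{s\ge\tau:N_1(s)>0\text{ or }N_2(s)\ge1\}$. Then $\bP(\sigma>\tau)>0$, and for every $a$ we have $\cE\phi(\cdot,X^a)\ge\eps$ a.e.\ on $(\tau,\sigma)$.

Put $P^a=\nabla\phi(\cdot,X^a)1_{[\tau,\sigma)}$. The local martingale in the definition of a test field is dominated on $[\tau,\sigma]$. Since $\fd_t\phi+\la b,\nabla\phi\ra=-\cE\phi-\ell$, every adapted $a$ satisfies
\begin{equation}\label{ito}
E\phi(\tau,\xi)\ge E\big[\phi(\sigma,X^a)+I_{\tau,\sigma}(a,P^a)\big]+\eps E(\sigma-\tau).
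\end{equation}
We claim that, with the supremum taken over adapted inputs,
\begin{equation}\label{claim}
Eu(\tau,\xi)\le\sup_aE\big[u(\sigma,X^a)+I_{\tau,\sigma}(a,P^a)\big].
\end{equation}
Together with \eqref{ito} and \eqref{touch}, this yields the contradiction
\[
0=E(u-\phi)(\tau,\xi)\le\sup_aE(u-\phi)(\sigma,X^a)-\eps E(\sigma-\tau)<0 .
\]

To prove \eqref{claim}, put $h=h_n$. Let $\tau^n$ and $\sigma^n$ be the first points of $\pi_n$ not smaller than $\tau$ and $\sigma$. Set $a=\theta_0$ outside $[\tau^n,\sigma^n)$, and define $a$ step by step on this interval. On $\Omega_i=\{\tau\le t_i<\sigma\}\in\sF_{t_i}$, the restriction of $P^{S_ha}$ to $(t_i,t_{i+1})$ is determined by the earlier steps. It is an admissible costate, since $N_2(\sigma)\le1$ and $\nabla\phi$ is bounded. By \eqref{perron} and locality we can continue $a$ so that on $\Omega_i$
\[
u(t_i,X^a)\le E_{t_i}\big[u(t_{i+1},X^a)+I_{t_i,t_{i+1}}(a,P^{S_ha})\big]+h(t_{i+1}-t_i).
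\]
Summation gives
\[
Eu(\tau^n,X^a)\le E\big[u(\sigma^n,X^a)+I_{\tau^n,\sigma^n}(a,P^{S_ha})\big]+hT .
\]
Now replace $\tau^n,\sigma^n,P^{S_ha}$ by $\tau,\sigma,P^a$. The resulting error is bounded by a constant. It tends to zero a.s., uniformly in $a\in\cA$, by property (a) of $\cS$, Lemma \ref{state}(ii), \eqref{osc} and \eqref{ell}. Dominated convergence proves \eqref{claim}.
\end{proof}

\section{Uniqueness}
\subsection{The comparison principle}

A \emph{step costate} is a right-continuous adapted $\bV$-valued process that takes finitely many values and has finitely many jumps. We use the optimal stopping theorem in the following form \cite{EK,KQ}. Let $Z$ be adapted and c\`adl\`ag on $[t,s]$ with $E\sup|Z|<\infty$, and suppose that $\limsup EZ_{\tau_n}\le EZ_\tau$ whenever $\tau_n\uparrow\tau$. Then some stopping time with values in $[t,s]$ maximizes $EZ_\tau$.

\begin{lem}\label{antic}
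Let $v\in\cS$ be a viscosity subsolution, $t<s$ and $\xi\in\cX_t$. Let $p$ be a step costate with $N(t,\xi,p)$ bounded by a constant. Then
\begin{equation}\label{anticineq}
v(t,\xi)\le E_t\Big[\max_{a\in\cA}\big\{v(s,X^a)+I_{t,s}(a,p)\big\}\Big].
\end{equation}
\end{lem}

\begin{proof}
For $\eps>0$ and $r\in[t,s]$ put $Z_r=\max_a\{v(r,X^a)+I_{t,r}(a,p)\}+\eps r$. This process is adapted, c\`adl\`ag and dominated by an integrable variable.

\textbf{Step 1. An optimal stopping time.} Let $\tau_n\uparrow\tau$ and $\mathscr G=\bigvee_n\sF_{\tau_n}$. The limit $v^-=\lim v(\tau_n,\cdot)$ exists uniformly on compact sets. For $\Omega'\in\sF_{\tau_k}$, apply (c) to the stopping times $\tau_n1_{\Omega'}+T1_{\Omega\setminus\Omega'}$, $n\ge k$. This shows that $v^-(y)=E[v(\tau,y)\,|\,\mathscr G]$ for each $y\in\Lambda$. By continuity, the identity extends to $\mathscr G$-measurable random $y$. Now
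\[
\lim_nZ_{\tau_n}=\max_a\{v^-(X^a_\tau)+I_{t,\tau}(a,p)\}+\eps\tau ,
\]
and this maximum is attained at a $\mathscr G$-measurable input. Therefore $\lim EZ_{\tau_n}\le EZ_\tau$.

So there is an optimal stopping time, which we again call $\tau$. Modifying it on events of $\sF_t$ or $\sF_\tau$ shows that
\begin{equation}\label{opt}
Z_t\le E_tZ_\tau,\qquad E_\tau Z_\sigma\le Z_\tau\quad\text{for all stopping times }\sigma\in[\tau,s].
\end{equation}

\textbf{Step 2. It equals $s$.} Otherwise $\Omega_\tau=\{\tau<s,\ p(\tau)=p_0\}$ has positive probability for some $p_0\in\bV$. On $\Omega_\tau$ let $\hat\tau$ be the smaller of $s$ and the next jump time of $p$. Elsewhere put $\hat\tau=\tau$. Let $a^*$ be an $\sF_\tau$-measurable maximizer in $Z_\tau$, and put $\xi^*=X^{a^*}_\tau$. For $r\ge\tau$ define
\begin{equation}\label{test}
\phi(r,y)=v(\tau,\xi^*)+\la y(r)-\xi^*(\tau),p_0\ra-\int_\tau^r\big(\cH(r',y,p_0)+\eps\big)dr',
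\end{equation}
with the value $0$ if the integral does not exist. This is a test field on $(\tau,\hat\tau,\xi^*)$, with $\nabla\phi=p_0$ and $\fd_t\phi=-\cH(\cdot,\cdot,p_0)-\eps$.

A characteristic $y$ from $(\tau,\xi^*)$ has the form $X^a$ with $a=a^*$ on $[t,\tau]$. Hence, for $r\in[\tau,\hat\tau]$,
\[
(v-\phi)(r,y)=v(r,X^a)+I_{\tau,r}(a,p)+\eps(r-\tau)-v(\tau,\xi^*)\le Z_r-Z_\tau .
\]
By \eqref{opt}, $\phi$ touches $v$ from above. But $\cE\phi=\eps$, which contradicts \eqref{sub}. Thus $\tau=s$ and $Z_t\le E_tZ_s$. Let $\eps\downarrow0$.
\end{proof}

The maximizer in \eqref{anticineq} anticipates the future. We now remove this defect.

\begin{lem}\label{adapt}
Let $v\in\cS$ and let $\bV_0$ be a dense subspace of $\bV$. Suppose that \eqref{anticineq} holds for all $t,s,\xi,p$ as in Lemma \ref{antic} with $p$ valued in $\bV_0$. Then $v(t,\xi)\le\oT_{t,s}v(s,\cdot)(\xi)$ for all $t<s$ and $\xi\in\cX_t$.
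\end{lem}

\begin{proof}
First let $p$ be a step costate as in the hypothesis. Divide $[t,s]$ by points $r_i$ into intervals of equal length $h$. Apply \eqref{anticineq} successively on these intervals. Each time, choose an $\sF_{r_{i+1}}$-measurable maximizer and start the next step from the state it reaches. We obtain a random input $a^h$, equal to $\theta_0$ outside $[t,s)$, such that
\[
v(t,\xi)\le E_t\Phi(a^h),\qquad\Phi(a):=v(s,X^a)+I_{t,s}(a,p).
\]
The restriction of $a^h$ to $[0,r_{i+1}]$ is $\sF_{r_{i+1}}$-measurable, so $S_ha^h$ is adapted. Therefore
\[
v(t,\xi)\le\oT^p_{t,s}v(s,\cdot)(\xi)+E_t\osc_h\Phi .
\]
Since $\Phi$ is continuous and dominated, the last term tends to zero.

Now let $p\in\cP(t,\xi)$ be arbitrary. By locality we may assume that $|\xi|_t$ and $N(t,\xi,p)$ are bounded. By \eqref{ell}, replacing $p$ by $p'$ changes $\oT^p_{t,s}$ by at most $2E_tN(t,\xi,p-p')$. So it suffices to approximate $p$ in the seminorm $EN(t,\xi,\cdot)$.

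The truncations $p_j(r)=p(r)1_{\{r<\sigma_j,\,\|p(r)\|\le j\}}$ converge to $p$ in this seminorm, by H\"older's inequality for fixed $\omega$ and dominated convergence. Each $p_j$ is a limit in $L^q(\Omega\times[t,T];\bV)$ of $\bV_0$-valued step costates $p'$. By Lemma \ref{state}(i), the step costates $p'1_{\{r<\sigma_j\}}$ have bounded $N$, and they converge to $p_j$ in the seminorm.
\end{proof}

\begin{thm}\label{main}
Assume \textup{(B)} and \textup{(C)}. Let $v_1\in\cS$ be a viscosity subsolution and $v_2\in\cS$ a viscosity supersolution of \eqref{SPHJ}. Then, a.s.,
\[
v_1\le u\le v_2\qquad\text{on }[0,T]\times\Lambda .
\]
Thus $u$ is the only viscosity solution in $\cS$. It is bounded by $L(1+T)$, and it is continuous if all martingales of the filtration are continuous.
\end{thm}

\begin{proof}
Lemmas \ref{antic} and \ref{adapt} give $v_1(t_i,\cdot)\le\oT_{t_i,t_{i+1}}v_1(t_{i+1},\cdot)$. Since $v_1(T,\cdot)\le G$, backward induction yields $v_1\le\oU^n$ on $\pi_n$. Hence $v_1\le u$ a.s.\ on $D\times Q$. Right-continuity in $t$ and continuity in $x$ extend this to $[0,T]\times\Lambda$. The other inequality is symmetric. The remaining assertions are Theorem \ref{exist} and Proposition \ref{version}.
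\end{proof}

\begin{cor}\label{indep}
The solution does not depend on the partitions $\pi_n$. It is also the same for any two pairs $(\Theta,b)$ for which \textup{(B)} and \textup{(C)} hold with the given $q$, $\cH$ and $G$.
\end{cor}

\begin{proof}
Definition \ref{visc} does not involve the partitions. The disjoint union of two such pairs again satisfies (B) and (C). It has more inputs and fewer costates, so passing to it increases $\oT$ and decreases $\uT$. The solution for either pair therefore satisfies both inequalities \eqref{perron} for the union. By backward induction it lies between the functionals $\uU^n$ and $\oU^n$ of the union, and these have a common limit.
\end{proof}

\subsection{Control problems and games}

Let $\Theta=\Theta_1\times\Theta_2$. Let $f$ be a real coefficient with the same measurability and continuity as $b$, and suppose that
\begin{equation}\label{f}
|f|\le L,\qquad|f(t,x,\theta)-f(t,y,\theta)|\le m_R(|x-y|_t)
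\end{equation}
for $x,y$ as in (B). Controls are progressive processes, and
\[
J(t,x;\theta)=E_t\Big[\int_t^Tf(r,X^{t,x,\theta},\theta(r))\,dr+G(X^{t,x,\theta})\Big].
\]
As in \cite{FS}, a \emph{strategy} $\gamma$ maps controls of one player to controls of the other and, for every $s$, preserves equality a.e.\ on $\Omega\times[t,s]$. Define
\begin{align*}
V^+(t,x)&=\esssup_\gamma\essinf_{\theta_1}J(t,x;\theta_1,\gamma[\theta_1]),&\cH^+&=\min_{\theta_1}\max_{\theta_2}\{\la b,p\ra+f\},\\
V^-(t,x)&=\essinf_\gamma\esssup_{\theta_2}J(t,x;\gamma[\theta_2],\theta_2),&\cH^-&=\max_{\theta_2}\min_{\theta_1}\{\la b,p\ra+f\}.
\end{align*}

\begin{thm}\label{game}
Assume \textup{(B)} and \eqref{f}, and let $G$ be as in \textup{(C1)}. Then $\cH^\pm$ satisfy \textup{(C)}, and the corresponding viscosity solutions satisfy $u^\pm(t,x)=V^\pm(t,x)$ a.s.\ for every $(t,x)$. In particular, the game has a value if $\cH^+=\cH^-$. If $\Theta_2$ is a point, then $u^+(t,x)=\essinf_\theta J(t,x;\theta)$ is the value function of \eqref{control}.
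\end{thm}

\begin{proof}
Conditions (C1) and (C2) are immediate. Condition (C3), with new constants and moduli, follows from (B3) and the inequality $m_R(d)\le\lambda d^2+\sup_{d'\le2R}(m_R(d')-\lambda d'^2)$ for $d\le2R$. By symmetry it suffices to treat $V^+$. By Corollary \ref{indep} we may assume $t\in\pi_n$ for all $n$. We show that $\uU^n(t,x)\le V^+(t,x)\le\oU^n(t,x)$.

Fix $\eps>0$. Given a state $\xi\in\cX_{t_i}$ and $p\in\cP(t_i,\xi)$, put
\[
g(r,a,\theta)=f(r,X^a,\theta)-\ell(r,X^a,\theta,p(r)),\qquad X^a=X^{t_i,\xi,a}.
\]
Then $\min_{\theta_1}\max_{\theta_2}g=0$. As in Lemma \ref{ops}, $E_{t_i}\osc_hg\to0$ a.s., where the norm is that of $L^1(t_i,t_{i+1};C(\Theta))$. Below, $\theta=(\theta_1,\theta_2)$, $X=X^{t,x,\theta}$, and extremizers are chosen by fixed Borel selectors.

\textbf{Step 1. The upper bound.} Fix a strategy $\gamma$ and put $\theta_2=\gamma[\theta_1]$. Suppose $\theta_1$ is known up to $t_i$, so that $\xi=X_{t_i}$ is known. Choose $p$ that is $\eps$-optimal in the definition of $\oU^n(t_i,\xi)$. On $[t_i,t_{i+1})$ let $\theta_1(r)$ minimize $\max_{\vartheta\in\Theta_2}g(r,S_h\theta,(\cdot,\vartheta))$. This is explicit on consecutive intervals of length $h$, because $\gamma$ is nonanticipative. We get $\int_{t_i}^{t_{i+1}}g(r,\theta,\theta(r))\,dr\le\osc_hg$, and hence
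\[
E_{t_i}\Big[\oU^n(t_{i+1},X_{t_{i+1}})+\int_{t_i}^{t_{i+1}}f\,dr\Big]-\oU^n(t_i,\xi)\le\eps+\min\{3L',E_{t_i}\osc_hg\}.
\]
The truncation is allowed because the left side is at most $3L'$. Choose $h$ so that the last term has mean at most $\eps$, and sum over $i$. As $\eps$ is arbitrary, $\essinf_{\theta_1}J(t,x;\theta_1,\gamma[\theta_1])\le\oU^n(t,x)$.

\textbf{Step 2. The lower bound.} For each $i$ and each $\xi\in\cX_{t_i}$, modulo null sets, fix $p$ that is $\eps$-optimal in the definition of $\uU^n(t_i,\xi)$. Fix also a countably valued $\sF_{t_i}$-measurable $h>0$ with $E_{t_i}\osc_hg\le\eps$. Given $\theta_1$, use on $[t_i,t_{i+1})$ the pair $(p,h)$ attached to $\xi=X_{t_i}$, and let $\theta_2(r)$ maximize $g(r,S_h\theta,(\theta_1(r),\cdot))$. This defines a strategy. The maximum is nonnegative, so for every $\theta_1$
\[
E_{t_i}\Big[\uU^n(t_{i+1},X_{t_{i+1}})+\int_{t_i}^{t_{i+1}}f\,dr\Big]\ge\uU^n(t_i,X_{t_i})-2\eps\quad\text{a.s.}
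\]
Sum over $i$ and let $\eps\downarrow0$ to obtain $V^+\ge\uU^n$. Finally let $n\to\infty$.
\end{proof}

\subsection{Uniqueness in the sense of Qiu and Yang}\label{secQY}

We recall the setting of \cite{QY}. The filtration is generated by a finite-dimensional Wiener process, and $\bV\subset\bH$ is compact. The operator $A:\bV\to\bV^*$ is linear and bounded, with $2\la Av,v\ra\le c_1|v|^2-c_2\|v\|^2$ and $c_2>0$. The drift is $Ax(t)+\beta(t,x,\theta)$, and the control set $\Theta_*$ is compact. Assumption $(\cA1)$ gives the following.
\begin{itemize}
\item $G$, $f$ and $|\beta|$ are bounded by $L$.
\item $G$, $f$ and $\beta$, the last as a $\bV^*$-valued map, are Lipschitz for the supremum norm of $\bH$.
\item $f$ and $\beta$ are adapted, and continuous in $(x,\theta)$ for the supremum norm of $\bV^*$.
\end{itemize}
We take progressive versions of $f$ and $\beta$. The Hamiltonian is
\[
\cH(t,x,p)=\la Ax(t),p\ra+F(t,x,p),\qquad F=\min_{\theta\in\Theta_*}\{\la\beta,p\ra+f\}.
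\]

The test class $\mathcal C^1_\sF$ of \cite[Definition 2.2]{QY} consists of continuous fields on c\`adl\`ag $\bV^*$-valued paths that are It\^o processes along stopped paths. Their drift $\fd_t\phi$ and volatility $\fd_\omega\phi$ are square integrable, and $\nabla\phi$ is bounded in $\bV$. The field and these three derivatives are H\"older continuous for the supremum norm of $\bV^*$.

A subsolution in the sense of \cite[Definition 2.3]{QY} is a continuous field $v$ with square-integrable supremum and $v(T,\cdot)\le G$, which has the following property for arbitrarily large $k$. Let $\xi$ have $\bV$-continuous paths. Let $\phi\in\mathcal C^1_\sF$ touch $v$ from above at $(\tau,\xi)$ on an event $\Omega_\tau\in\sF_\tau$, the minimum in \eqref{touch} being over the solutions of $y'=Ay+g$ with $|g|\le k$. Then, a.s.\ on $\Omega_\tau$, the essential lower limit of $\cE\phi(s,y)$ is nonpositive as $s\downarrow\tau$ and $y$ tends to $\xi$ in the supremum norm of $\bV^*$.

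The field \eqref{test} does not belong to $\mathcal C^1_\sF$ in general, so a further argument is needed.

\begin{thm}\label{QYthm}
In the setting of \cite{QY}, assume only $(\cA1)$, and let $V$ be the continuous version of the value function. In the sense of \cite[Definition 2.3]{QY}, every viscosity subsolution is at most $V$ and every viscosity supersolution is at least $V$, a.s.\ on $[0,T]\times\Lambda$. Consequently $V$ is the unique viscosity solution in that sense.
\end{thm}

\begin{proof}
Let $v$ be such a subsolution, and fix one of its admissible integers $k\ge L$. Note that $v\in\cS$.

\textbf{Step 1. Two families of characteristics.} By Young's inequality, the pair $(\Theta_*,Ax(t)+\beta)$ satisfies (B) with $q=2$ and constant $\eta$. By Theorem \ref{game}, (C) holds and $V=u$.

Now let $\Theta$ be the closed ball of radius $k$ in $\bH$, with the metric of $\bV^*$, and put $b=Ax(t)+\theta$. This ball is compact, because the embedding is compact. Conditions (B) and (C) hold again; for (C2), note that $F(p)-F(p')\le L|p-p'|$. By Corollary \ref{indep} the solution for this pair is also $V$. We use this pair from now on. Its characteristics are exactly the solutions of $y'=Ay+g$ with $|g|\le k$.

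\textbf{Step 2. Linear theory.} For large $\mu$ the form $\la(\mu-A)\cdot,\cdot\ra$ is bounded and coercive. So $\bV$ is isomorphic to a Hilbert space, and $\mu-A$ and $\mu-A^*$ are isomorphisms from $\bV$ onto $\bV^*$. It follows that
\[
\bV^A=\{w\in\bV:Aw\in\bH\},\qquad\bV_0=\{p\in\bV:A^*p\in\bV\}
\]
are dense in $\bV$.

The operator $A$, with domain $\bV$, generates an analytic $C_0$-semigroup on $\bV^*$, and $\|e^{rA}\|_{\bH\to\bV}\le Cr^{-1/2}$ for $0<r\le T$; see \cite[Section 3.6]{Ta}. Hence $r\mapsto e^{rA}w$ is continuous in $\bV$ for $w\in\bV$. So is the convolution of the semigroup with a bounded $\bH$-valued function.

Call $\xi\in\cX_t$ \emph{regular} if $|\xi|_t$ is bounded by a constant and $\xi_t\in C([0,T];\bV)$. We have shown that characteristics take regular states to regular states.

\textbf{Step 3. Inequality \eqref{anticineq} holds for regular $\xi$ and $\bV_0$-valued $p$.} For $p_0\in\bV_0$, a c\`adl\`ag $\bV^*$-valued path $y$ and $l\ge1$, define
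\[
F^l(r,y,p_0)=\max\Big\{-L(1+|p_0|),\ \sup_{y'\in Q}\Big[F(r,y',p_0)-l\sup_{r'\le r}\|y(r')-y'(r')\|_*\Big]\Big\}.
\]
This function is bounded, progressive and $l$-Lipschitz for the supremum norm of $\bV^*$. For $y\in\Lambda$, the continuity assumption gives $F^l\downarrow F$.

Repeat the proof of Lemma \ref{antic} with $F^l$ in place of $F$, both in $I$ and in \eqref{test}. If $\bP(\tau<s)>0$, we obtain $p_0$, $\Omega_\tau$ and a state $\xi^*$ with $\bV$-continuous paths, such that the modified field \eqref{test} touches $v$ from above. We now extend this field to an element of $\mathcal C^1_\sF$.

All characteristics from $(t,\xi)$ are bounded in $\bV^*$ by a constant $K$. Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(d)=d$ for $|d|\le(K+1)(\|p_0\|+\|A^*p_0\|)$. Put
\begin{align*}
\psi(r,y)&=\chi(\la y(r),p_0\ra)-\int_0^r\big[\chi(\la y(r'),A^*p_0\ra)+F^l(r',y,p_0)+\eps\big]dr',\\
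\tilde\phi(r,y)&=\psi(r,y)+E_r\big[v(\tau,\xi^*)-\psi(\tau,\xi^*)\big].
\end{align*}
The drift of $\tilde\phi$ is minus the integrand above, and $\nabla\tilde\phi=\chi'(\la y(r),p_0\ra)p_0$. Both are bounded and Lipschitz for the supremum norm of $\bV^*$, and so is $\psi$. The last term of $\tilde\phi$ is a square-integrable Brownian martingale that does not depend on $y$. Hence $\tilde\phi\in\mathcal C^1_\sF$.

For $r\ge\tau$, $\tilde\phi$ coincides with the modified field \eqref{test} along the characteristics from $(\tau,\xi^*)$. So it touches $v$ from above on $\Omega_\tau$. However, for a.e.\ $r$ and every $y\in\Lambda$ with $y(r)\in\bV$ and $\|y(r)\|_*<K+1$,
\[
\cE\tilde\phi(r,y)=\eps+F^l(r,y,p_0)-F(r,y,p_0)\ge\eps .
\]
This contradicts the subsolution property of $v$. Thus \eqref{anticineq} holds with $F^l$ in place of $F$. By Dini's theorem on $\cA$,
\[
\sup_a\int_t^s(F^l-F)(r,X^a,p(r))\,dr\downarrow0\quad\text{a.s.},
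\]
and these variables are bounded. Letting $l\to\infty$ proves \eqref{anticineq}.

\textbf{Step 4. Conclusion.} When $\xi$ is regular, the proof of Lemma \ref{adapt} and the backward induction in Theorem \ref{main} use only regular states. They give $v(t,x)\le V(t,x)$ a.s.\ for $t\in D$ and $x\in C([0,T];\bV)$. Density and continuity yield $v\le V$.

Supersolutions are treated symmetrically, since Step 3 used only the boundedness and continuity of $F$. Finally, \cite[Theorem 3.6]{QY} states that $V$ is a viscosity solution when $(\cA1)$ holds and $\bV^A$ is dense in $\bV$. This density was verified in Step 2.
\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{state}}

Fix $\omega$. If $z\in L^q(t,T;\bV)$ and $z'\in L^{q'}(t,T;\bV^*)$, then $z$ is continuous in $\bH$ and $(|z|^2)'=2\la z',z\ra$; see \cite[Proposition 23.23]{Ze}. With (B1) and Gronwall's inequality, this gives
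\[
1+|X|_s^2\le(1+|x|_t^2)\exp\int_t^s\eta\,dr .
\]
Using (B1) once more, and then (B2), we obtain (i).

\textbf{Step 1. A convergence criterion.} Let $X_n$ and $X$ be bounded in $\Lambda\cap L^q(t,T;\bV)$, and put $z_n=X_n-X$. Suppose that $|z_n|_t\to0$ and that, for some inputs $a_n$,
\begin{equation}\label{crit}
|z_n(s)|^2=2\int_t^s\la b(r,X_n,a_n)-b(r,X,a_n),z_n\ra\,dr+R_n(s),\qquad\sup_s|R_n(s)|\to0 .
\end{equation}
The integrals of $\Gamma(\cdot,X_n,X)$ are bounded. So (B3) and Gronwall's inequality give $z_n\to0$ in $\Lambda\cap L^q(t,T;\bV)$. By continuity of $b$, compactness of $\Theta$, (B2) and Vitali's theorem, it follows that $b(\cdot,X_n,\cdot)\to b(\cdot,X,\cdot)$ in $L^{q'}(t,T;C(\Theta;\bV^*))$. Applied to two solutions, the criterion proves uniqueness.

\textbf{Step 2. Existence.} Choose $e_i\in\bV$, orthonormal in $\bH$, with dense span in $\bV$. Let $\Pi_n$ be the $\bH$-orthogonal projection onto the span of $e_1,\dots,e_n$. The Galerkin problem
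\[
X_n=\Pi_nx\ \text{ on }[0,t],\qquad X_n'=\sum_{i\le n}\la b_n,e_i\ra e_i,\qquad b_n:=b(\cdot,X_n,a),
\]
is a finite-dimensional functional differential equation of Carath\'eodory type. It has a local solution. This solution obeys the bounds (i) and hence is global.

Along a subsequence, $X_n\rightharpoonup X$ in $L^q(t,T;\bV)$ and $b_n\rightharpoonup g$ in $L^{q'}(t,T;\bV^*)$. Testing with the $e_i$ shows that $X(s)=x(t)+\int_t^sg\,dr$, and that $\la X_n(s)-X(s),e_i\ra\to0$ uniformly in $s$. Extend $X$ by $x$ on $[0,t]$. Then $X\in\Lambda$. Since its range is compact in $\bH$, we have $\la X_n(s),X(s)\ra\to|X(s)|^2$ uniformly.

The Galerkin energy identity gives the equality in \eqref{crit}, with $a_n=a$ and
\[
R_n(s)=|\Pi_nx(t)|^2+2\int_t^s\big(\la b_n,X\ra+\la b(r,X,a),z_n\ra\big)dr-2\la X_n(s),X(s)\ra+|X(s)|^2 .
\]
By H\"older's inequality the integrals are equicontinuous in $s$. So $R_n$ converges uniformly to
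\[
|x(t)|^2+2\int_t^s\la g,X\ra\,dr-|X(s)|^2=0 .
\]
Step 1 now yields $g=b(\cdot,X,a)$.

\textbf{Step 3. Proof of (ii).} Let $a_n\to a$, $X_n=X^{t,x,a_n}$ and $X=X^{t,x,a}$. The equality in \eqref{crit} holds with
\[
R_n(s)=2\int_t^s\la b(r,X,a_n)-b(r,X,a),z_n\ra\,dr .
\]
Finite sums of terms $g(r,\theta)e$, with $g$ real and continuous and $e\in\bV$, are dense in $L^{q'}(t,T;C(\Theta;\bV^*))$. Since $z_n$ is bounded in $L^q(t,T;\bV)$, it suffices to estimate $R_n$ with one such term in place of $b(\cdot,X,\cdot)$.

The functions $\la z_n(\cdot),e\ra$ are bounded and equicontinuous, because $z_n'$ is bounded in $L^{q'}(t,T;\bV^*)$. Thus the family $\{1_{[t,s]}\,g\,\la z_n,e\ra\}_{n,s}$ is relatively compact in $L^1(0,T;C(\Theta))$. On such a set $a_n-a$ tends to zero uniformly. Hence $\sup|R_n|\to0$, and Step 1 applies.

\textbf{Step 4. Proof of (iii) and (iv).} Let $K=K_R$ with $R\ge|x|_T\vee\int_0^T\eta\,dr$. For $w\in\bV$ and $t\le s\le t+h$, (B1) and (i) give
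\[
|X(s)-w|^2\le|x(t)-w|^2+(1+K^2)\int_t^s\eta\,dr+2\|w\|K^{1/q'}h^{1/q}.
\]
Choose $w$ from a finite subset of $\bV$ that approximates the compact set $x([0,T])$ within $\eps$ in $\bH$. Together with the uniform continuity of $x$, this proves (iii).

The first two statements in (iv) follow from uniqueness. On $\{\tau\le s\}$, the graph of $\omega\mapsto X_s^{\tau,\xi,a}$ is described by the state equation up to time $s$, so it belongs to $\sF_s\otimes\mathcal B(\Lambda)$. Since $\sF_s$ is complete, the measurable projection theorem gives the required measurability. \qed

\end{document}
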